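# Disjoint Supports in Inverse Monotropic Optimization: Sharp Thresholds for Generalized Tensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For network flows and tensions, the least $L_1$ change of the costs that makes a given solution optimal equals the largest saving offered by a collection of disjoint residual cycles or cuts. Güler stated this formula, with disjoint elementary vectors, for all monotropic programs with linear costs. In that generality it is only a lower bound. We ask by what factor $\gamma$ it can fail, and answer in terms of the circuit imbalance $\kappa$ and the number $n$ of variables.

For generalized tensions, with the potentials counted among the variables, we determine the worst case exactly. It is $\kappa$ for $\kappa<\sqrt2$, it is $3\kappa/2$ for $\sqrt2\le\kappa<2$, and it is unbounded for $\kappa\ge2$. With positive gains it is always $\kappa$. For $\kappa\ge 2$ the worst case has order $\min\{n,\kappa\sqrt n\}$, both for generalized tensions and for arbitrary programs with linear costs. For bidirected flows, in contrast, $\gamma\le5$. So the symmetry between inverse flows and inverse tensions breaks down at $\kappa=2$.

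**Keywords:** inverse problems, generalized tensions, bidirected flows, circuit imbalance, monotropic programming

## 1 Introduction

An inverse optimization problem asks for the smallest change of the data under which a given feasible solution becomes optimal. For linear programs and the $L_1$ or $L_\infty$ norm this is again a linear program (Ahuja and Orlin [1]). On networks its value also has a combinatorial description.

Ahuja and Orlin [2] proved that under the unit weight $L_1$ norm the value of the inverse minimum cost flow problem is given by a best collection of arc-disjoint residual cycles. Güler [10] obtained the analogue for tensions and cuts. She also stated it for all monotropic programs with linear costs [10, Theorem 16], naming generalized flows and tensions as applications. We will see that this last statement is false, and our aim is to find out how much of it survives. Ohta and Shigeno [14] treat inverse generalized flows under the $L_\infty$ norm, but we know of no earlier study of the error in the $L_1$ formula.

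Let $W\ne\{0\}$ be a subspace of $\mathbb R^J$, where $|J|=n$. Consider the problem of minimizing $d\cdot x$ subject to $x\in b+W$ and $c^-\le x\le c^+$. The feasible directions at a feasible point $\tilde x$ form the cone
$$K=\{z\in W:\ z_j\ge0\text{ if }\tilde x_j=c_j^-,\ \ z_j\le 0\text{ if }\tilde x_j=c_j^+\}.$$
The point $\tilde x$ is optimal for $\tilde d$ if and only if $\tilde d\cdot z\ge0$ on $K$. By LP duality, the minimum of $\|\tilde d-d\|_1$ over these $\tilde d$ is
$$\mathrm{Inv}=\max\{-d\cdot z:\ z\in K,\ \|z\|_\infty\le1\}.\tag{1}$$

A nonzero vector of $W$ is *elementary* if its support is minimal. Following [10] we scale it to $\|g\|_\infty=1$, and then call it a *circuit*. Two circuits are *disjoint* if they have the same nonzero sign in no coordinate. Let $\mathrm{Pack}$ be the maximum of $-\sum_i d\cdot g_i$ over collections of pairwise disjoint circuits $g_i\in K$. The sum of such a collection is feasible in (1), so $\mathrm{Pack}\le\mathrm{Inv}$.

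The formula in [10] asserts equality. However, let $W=\{x:x_1+x_2=2x_3\}$, with $x\ge0$, $\tilde x=0$ and $d=(-1,-1,0)$. The circuits in $K$ are $(1,0,\frac12)$ and $(0,1,\frac12)$, so $\mathrm{Pack}=1$, whereas $z=(1,1,1)$ gives $\mathrm{Inv}=2$.

We define the *gap* $\gamma(W)$ as the least number such that $\mathrm{Inv}\le\gamma(W)\,\mathrm{Pack}$ for all costs, bounds and feasible points. We compare it with the *circuit imbalance* $\kappa(W)$ of Dadush *et al.* [6], surveyed by Ekbatani *et al.* [8]. This is the largest ratio $|g_i/g_j|$ of two nonzero entries of an elementary vector. Ordinary flows and tensions have $\kappa=1$, and always $\kappa(W)=\kappa(W^\perp)$.

Section 2 determines the worst gap of generalized tensions, with potentials among the variables, for every bound on $\kappa$. It jumps at $\sqrt2$ and becomes infinite at $2$. Section 3 shows that bidirected flows have gap at most $5$, although their orthogonal complements can have gap of order $\sqrt n$. Section 4 treats arbitrary subspaces, and Section 5 lists what remains open.

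## 2 Inverse Generalized Tension Problem Under $L_1$ Norm

An ordinary tension decomposes into cuts along the level sets of its potential [16]. We will construct a similar nested decomposition in the presence of gains, and then distribute its terms over time so that overlapping terms are never active together.

### 2.1 Schedules

In this subsection $W$ is arbitrary. A vector $g$ *conforms* to $z$ if $g_jz_j>0$ whenever $g_j\neq0$. Every $z\in W$ has a *conformal decomposition* $z=\sum_i\lambda_ig_i$, with $\lambda_i>0$ and circuits $g_i$ conforming to $z$, and $n$ terms suffice [8, Lemma 2.1]. Nonzero entries of circuits have absolute value at least $1/\kappa$. Hence, if $\|z\|_\infty\le1$, every conformal decomposition satisfies
$$\sum_{i:\ j\in\operatorname{supp}g_i}\lambda_i\le\kappa\qquad\forall j\in J.\tag{2}$$
We say that two circuits *meet* if their supports intersect.

**Definition 1.** A *schedule of length $L$* for $z$ consists of finitely many circuits $g_i$ conforming to $z$ and sets $T_i\subseteq[0,L]$, each a finite union of intervals of total length $|T_i|$, such that $z=\sum_i|T_i|\,g_i$, and $T_i\cap T_j=\emptyset$ whenever $i\ne j$ and $g_i$ meets $g_j$.

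**Lemma 2.** *If an optimal solution $z$ of (1) has a schedule of length $L$, then $\mathrm{Inv}\le L\cdot\mathrm{Pack}$.*

**Proof:** Circuits conforming to $z$ lie in $K$. For each time $t$, the circuits with $t\in T_i$ are pairwise disjoint, so they save at most $\mathrm{Pack}$. Integrate over $t$. ■

### 2.2 A Nested Decomposition

Let $G=(N,A)$ be a digraph without loops, possibly with parallel arcs. Each arc $a=(u,v)$ carries nonzero reals $\alpha_a,\beta_a$, and its *gain* is $\alpha_a/\beta_a$. The space of *generalized tensions* is
$$\mathcal D(G)=\{(\pi,\theta)\in\mathbb R^N\times\mathbb R^A:\ \theta_a=\alpha_a\pi_v-\beta_a\pi_u\ \ \forall a=(u,v)\in A\}.$$
Both potentials and tensions have costs and bounds. We write $\kappa$ and $\gamma$ for the parameters of $\mathcal D(G)$.

Paths, cycles and trees are taken in the undirected sense. An arc is *odd* if its gain is negative, and *even* otherwise. A walk is *odd* if it traverses odd arcs an odd number of times. Replacing a variable $\pi_v$ by $-\pi_v$ changes the parity of the arcs at $v$, but not that of any cycle. When we schedule a given vector we may therefore assume $\pi\ge0$.

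Let $S$ be a tree in $G$, possibly a single node. The vectors with zero potential outside $S$ and zero tension on the arcs of $S$ form a line. Any generator $h^S$ of this line is elementary and has nonzero potentials on $S$. We call it a *tree vector*.

**Lemma 3.** *Every $z=(\pi,\theta)\in\mathcal D(G)$ with $\pi\ge0$ has a conformal decomposition $z=\sum_{i}\lambda_ig_i$ into tree vectors whose node supports $U_i$ have the following properties.*

1. *$U_i$ is connected by even arcs.*
2. *Every odd arc with an end in $U_i$ belongs to $\operatorname{supp}g_i$.*
3. *If $i<j$ and $g_i$ meets $g_j$, then either $U_j\subseteq U_i$, or $U_i$ and $U_j$ are disjoint and joined by an odd arc.*

**Proof:** Let $z\neq0$, and let $U$ be a component of the graph formed by the even arcs on $\{v:\pi_v>0\}$. We look for $(\pi',\theta')$ with $\pi'_v=e^{p_v}$ on $U$ and $\pi'=0$ elsewhere.

For each even arc $a=(u,v)$ inside $U$ we require that $\theta'_a$ is zero or has the sign of $\theta_a$. This is a weak inequality or an equation between $p_v-p_u$ and $\log(\beta_a/\alpha_a)$. The system is solved by $p=\log\pi$. Fix $p$ at one node of $U$. Since $U$ is connected, the resulting polyhedron contains no line, so it has a vertex. The arcs that are tight at this vertex contain a spanning tree of $U$. Hence $(\pi',\theta')$ is a tree vector.

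Consider any other arc $a$ with an end in $U$. If $a$ is odd, then $\theta_a$ and $\theta'_a$ are both nonzero with the sign of $\alpha_a$. If $a$ is even, then $\pi$ and $\pi'$ vanish at its other end, and again the signs agree. So $(\pi',\theta')$ conforms to $z$.

Normalize it to a circuit $g_1$, and take the largest $\lambda_1$ for which $z-\lambda_1g_1$ conforms to $z$. The support shrinks, and we repeat with the remainder. Properties 1 and 2 hold by construction. For $i<j$, the set $U_j$ is connected by even arcs and has positive potentials at step $i$. So it lies inside the component $U_i$, or it is disjoint from $U_i$ and no even arc joins the two. In the latter case a common coordinate of $g_i$ and $g_j$ must be an odd arc between them. ■

In particular, every elementary vector of $\mathcal D(G)$ is a tree vector.

The next lemma adapts to nested sets a device from weighted coloring, by which an $m$-colorable graph has imperfection ratio at most $m/2$ (see Gerke and McDiarmid [9]).

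**Lemma 4.** *Let $\|z\|_\infty\le1$ in Lemma 3. Suppose the indices are divided into $m\in\{2,3\}$ classes so that no odd arc joins two disjoint sets $U_i,U_j$ of the same class. Then $z$ has a schedule of length $m\kappa/2$.*

**Proof:** Put
$$B_i=\{l\le i:\ l\text{ is in the class of }i,\ U_l\supseteq U_i\},\qquad t_i=\sum_{l\in B_i}\lambda_l.\tag{3}$$
Applying (2) to a node of $U_i$ gives $t_i\le\kappa$.

Regard time as a circle of length $m\kappa/2$. Mark one point for each class, at mutual distance $\kappa/2$. Let $T_i$ consist of the points whose distance from the mark of the class of $i$ lies in $[(t_i-\lambda_i)/2,\ t_i/2)$. Then $|T_i|=\lambda_i$.

Suppose that $i<j$ and $g_i$ meets $g_j$. If they are in the same class, then $U_j\subseteq U_i$. Hence $B_i\subseteq B_j\setminus\{j\}$, so $t_i\le t_j-\lambda_j$ and $T_i\cap T_j=\emptyset$.

If they are in different classes, choose a node of $U_i\cap U_j$ or an odd arc joining $U_i$ and $U_j$. By (3) and property 2, this coordinate lies in the support of $g_l$ for every $l\in B_i\cup B_j$. Thus (2) gives $t_i+t_j\le\kappa$. A point of $T_i\cap T_j$ would now put two marks at distance less than $\kappa/2$, which is impossible. ■

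**Theorem 5.**

1. *If $G$ has no odd cycle, in particular if all gains are positive, then $\gamma\le\kappa$.*
2. *If each component of $G$ has a node lying on all its odd cycles, then $\gamma\le3\kappa/2$.*
3. *If every simple minor of $G$ is $\chi$-colorable, then $\gamma\le\chi\kappa$. In particular $\gamma\le4\kappa$ for planar $G$.*

**Proof:** Decompose an optimal solution of (1) by Lemma 3. By Lemma 2 it suffices to schedule it.

1. Since there is no odd cycle, $N$ splits into two sides so that the odd arcs are exactly the arcs between the sides [12]. Each $U_i$ lies in one side, and Lemma 4 applies with $m=2$.

2. Let $X$ contain one such node from each component. The sets $U_i$ avoiding $X$ form two classes, by the same argument in $G-X$. The sets intersecting $X$ form a third class. Two disjoint sets of the third class lie in different components, so Lemma 4 applies with $m=3$.

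3. Define $t_i$ by (3) with all indices in one class, and give $g_i$ the interval $[t_i-\lambda_i,t_i)\subseteq[0,\kappa]$. Nested sets receive disjoint intervals. Cut $[0,\kappa]$ at all endpoints. On each piece the active sets are disjoint and connected, so the graph recording which active circuits meet is a minor of $G$. Color it, and give each color its own copy of the piece. ■

### 2.3 Odd Cycles Under Small Imbalance

A *handle* of a tree $S$ is a path with both ends in $S$, at least one inner node, and no inner node in $S$. Its two ends may coincide. We call the handle *odd* if the cycle that it forms with $S$ is odd.

**Lemma 6.** *If $G$ has an odd cycle, then $\kappa\ge\sqrt2$. If some tree has two odd handles without a common inner node, then $\kappa\ge2$.*

**Proof:** Let $H$ be an odd handle of $S$ with first arc $a$ and last arc $b$. Let $Q$ be the subpath on its inner nodes, and put $h=h^S$. Both $h$ and $h^Q$ are nonzero on $a$ and on $b$. The trees $S+H-b$ and $S+H-a$ have the tree vectors
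$$h+s\,h^Q\quad\text{and}\quad h+s'h^Q,\qquad\text{where } s=-h_a/h^Q_a,\quad s'=-h_b/h^Q_b.$$
Along an arc of zero tension, the potential changes sign exactly when the arc is odd. Since $H$ is an odd handle, $s$ and $s'$ therefore have opposite signs. By symmetry assume $|s'|\ge|s|$. The elementary vector $f=h+s'h^Q$ then satisfies
$$|f_a|=|h_a|\,(1-s'/s)\ge2|h_a|.\tag{4}$$
It agrees with $h$ on every node outside $Q$ and on every arc without an end in $Q$.

An odd cycle through a node $u$ is an odd handle of $S=\{u\}$. Hence $\kappa^2\ge|f_a/f_u|\cdot|h_u/h_a|\ge2$.

Given two odd handles without a common inner node, construct $f,a$ from the first and $f',a'$ from the second. Then $f_{a'}=h_{a'}$ and $f'_a=h_a$. By (4), $\kappa^2\ge|f_a/f_{a'}|\cdot|f'_{a'}/f'_a|\ge4$. ■

**Lemma 7.** *Let $\kappa<2$, and let $C$ be a shortest odd cycle in a component of $G$. Then every odd cycle $C'$ of that component contains all nodes of $C$.*

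**Proof:** Suppose that $C$ and $C'$ share at most one node. Let $S$ be this node or, if there is none, a shortest path between the cycles. Both cycles are odd handles of $S$, contrary to Lemma 6.

So the nodes of $C$ cut $C'$ into paths $R$, each with distinct ends $u,v$ on $C$ and no inner node on $C$. We claim that an arc of $C$ with the same parity as $R$ joins $u$ and $v$. This is clear if $R$ is an arc of $C$. Otherwise name the two $u$–$v$ paths of $C$ as $C_1,C_2$, so that $R+C_1$ is odd. Then $C_2$ has the parity of $R$. Assume that $C_2$ has an inner node. If $R$ is a single arc, then $R+C_1$ is a shorter odd cycle. If not, then $R$ and $C_2$ are odd handles of the tree $C_1$, contrary to Lemma 6. So $C_2$ is a single arc, as claimed.

Replacing each $R$ by its arc gives an odd closed walk in $C$ that visits only nodes of $C'$. A closed walk that misses a node of $C$ stays in a path, and so it is even. Hence $C'$ contains every node of $C$. ■

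### 2.4 The Worst Case

**Theorem 8.** *For every real $k\ge1$,*
$$\sup\{\gamma(\mathcal D(G)):\ \kappa(\mathcal D(G))\le k\}=\begin{cases}k&\text{if }k<\sqrt2,\\ 3k/2&\text{if }\sqrt2\le k<2,\\ \infty&\text{if }k\ge2.\end{cases}$$
*Over networks with positive gains the supremum is $k$ for all $k\geq 1$. The finite suprema are attained. For $k\ge2$ and $n\ge3$, some $\mathcal D(G)$ with at most $n$ variables and $\kappa\le k$ has $\gamma\ge\frac1{14}\min\{n,k\sqrt n\}$.*

**Proof:** The upper bounds follow from Theorem 5 and Lemmas 6 and 7. In the examples below, $\tilde x=0$ and all variables are nonnegative. In each of them the listed circuits generate $K$, so $K$ contains no other circuit.

*The value $k$.* Take a path with nodes $0,\dots,\ell$ and tensions $\theta_i=k(\pi_i-\pi_{i-1})$. Fix $\pi_0=0$ by its bounds. Arcs have cost $-1$ and nodes have cost $0$. The gains are positive. Tree vectors have potentials $0,1$ and tensions $0,\pm k$, so $\kappa=k$.

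For each $i\ge1$, the cone $K$ contains the circuit with $\theta_i=1$ and $\pi_i=\dots=\pi_\ell=1/k$. All these circuits use node $\ell$, so $\mathrm{Pack}=1$. For $\ell\ge k$, the vector with all $\theta_i=k/\ell$ is feasible in (1). Hence $\mathrm{Inv}\ge k$.

*The value $3k/2$.* Let $\sqrt2\le k\le2$. Take a triangle with $\theta_{uv}=(\pi_u+\pi_v)/k$. Nodes have cost $-1$ and arcs have cost $0$. Tree vectors have potentials $0,\pm1$. Their nonzero tensions are $\pm1/k$ if the tree has one or two nodes, and $\pm2/k$ if it has three. Thus $\kappa=\max\{k,2/k\}=k$.

The circuits in $K$ have potential $1$ at a single node. Any two share an arc, so $\mathrm{Pack}=1$. The potential $\pi\equiv k/2$ gives $\mathrm{Inv}\ge3k/2$.

*The case $k\ge2$.* Take $q$ copies of the path above, now with $1\le\ell\le k/2$. Join the last nodes $u,v$ of every two copies by an arc of cost $0$ with $\theta_{uv}=\pi_u+\pi_v$. A path arc is a bridge, so it belongs to every tree that contains both its ends. Tree vectors therefore have entries in $\{0,\pm1,\pm2,\pm k\}$, and $\kappa\le k$.

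The circuits in $K$ are those of the single paths, extended to the joining arcs. Any two meet, so $\mathrm{Pack}=1$. Tension $1$ on all path arcs gives potentials at most $1/2$, so it is feasible in (1). Hence $\mathrm{Inv}\ge q\ell$.

Choose $q=\lfloor\sqrt{n/3}\rfloor$ and $\ell=\min\{q,\lfloor k/2\rfloor\}$. There are $q(2\ell+1)+\binom q2\le3q^2\le n$ variables. Since $q\ge\sqrt{n/12}$ and $\lfloor k/2\rfloor\ge k/4$, we get $q\ell\ge\frac1{14}\min\{n,k\sqrt n\}$. ■

At $\kappa=2$ the disjoint collection also becomes hard to find, although $\mathrm{Inv}$ is the value of a linear program.

**Theorem 9.** *For every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{Pack}$ within a factor $n^{1/2-\varepsilon}$ for generalized tensions with $\kappa\le2$.*

**Proof:** On a simple graph with $q$ nodes put $\theta_{uv}=\pi_u+\pi_v$. Then $n\le q^2$, and tree vectors have entries $0,\pm1,\pm2$. Take $\tilde x=0$, nonnegative variables, cost $-1$ on nodes and cost $0$ on arcs. The circuits in $K$ correspond to single nodes, and two are disjoint exactly when the nodes are nonadjacent. So $\mathrm{Pack}$ is the stability number. This is NP-hard to approximate within $q^{1-2\varepsilon}$ [19]. ■

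## 3 Inverse Bidirected Flow Problem Under $L_1$ Norm

Güler [10] observed that inverse flows and inverse tensions behave alike on ordinary networks. We now show that they do not on bidirected ones.

Let $E$ be an integer matrix, with rows indexed by nodes and columns by arcs, in which each column has absolute sum at most $2$. Then $\ker E$ is the space of *bidirected flows*. A zero column is a circuit by itself and can be ignored. The other columns are *links* (two entries $\pm1$), *loops* (one entry $\pm2$) and *half-arcs* (one entry $\pm1$). Each end of an arc has the sign of its entry, and a loop has two ends. A link or loop is *odd* if its two ends have the same sign.

The circuits are well known (Zaslavsky [18], see also [13]). The support is an even cycle, or it consists of two *caps* joined by a possibly trivial path, where a cap is an odd cycle or a half-arc. The absolute values are $\frac12$ on odd cycles and $1$ elsewhere. The one exception is a pair of odd cycles with one common node, where all absolute values are $1$. In particular $\kappa\le2$, and the vertices of the polytope in (1) are half-integral [8, Section 3].

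For a node set $U$, let $\delta(U)$ be the set of links and half-arcs with exactly one end in $U$.

**Theorem 10** (Edmonds and Johnson [7], see [17, Chapter 36])**.** *The convex hull of the $0/1$ vectors in $\ker E$ is given by $Ex=0$, $0\le x\le1$ and*
$$x(\delta(U)\setminus F)+\sum_{a\in F}(1-x_a)\ge1\qquad\text{for all }U\text{ and all }F\subseteq\delta(U)\text{ with }|F|\text{ odd}.\tag{5}$$

The decomposition in the next proof is essentially that of Chen and Wang [3], Chen *et al.* [4], and Máčajová and Škoviera [13]. We include the argument because we need half-arcs and the pattern of overlaps.

**Lemma 11.** *Every $0/1$ vector in $\ker E$ has a schedule of length $3$.*

**Proof:** At each node, pair the positive ends of the support with its negative ends. This divides the support into arc-disjoint trails, each closed or joining two half-arcs. Choose the pairing with the largest number of trails. It suffices to schedule one trail.

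Traverse the trail. A visit to a node enters by a positive end and leaves by a negative one, or conversely. Two visits of the same type to one node would allow us to split off a closed trail. So each node is visited at most twice, and then with opposite types. Reversing the portion between two such visits gives another valid pairing with the same number of trails. If visits occurred in the order $u,v,u,v$, then reversing between the visits to $u$ would give two visits of the same type to $v$. Hence this order does not occur.

Call a portion between two visits to the same node a *leaf* if its inner nodes are distinct. On a closed trail both portions are considered. A leaf is an odd cycle whose inner nodes are visited nowhere else. Distinct leaves are arc-disjoint, and every portion between two visits to one node contains a leaf.

If there is no leaf, or if the trail consists of two leaves at one node, then the trail is a circuit. Otherwise, removing the leaves cuts it into pieces without repeated nodes. For each piece, put $1$ on the piece and $\frac12$ on the one or two adjacent leaves. These vectors are circuits, and their sum is the trail. Each meets at most two others, so they can be placed in three unit intervals. ■

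**Theorem 12.** *Every space of bidirected flows has $\gamma\le5$, and some have $\gamma\ge3$. Moreover, for infinitely many $n$ there is a space $W\subseteq\mathbb R^n$ of bidirected flows with $\gamma(W^\perp)\ge\sqrt n/2$.*

**Proof:** We show by induction on the number of links that every half-integral $z\in\ker E$ with $\|z\|_\infty\le1$ has a schedule of length $5$. After negating and deleting columns we may assume $z>0$. We may also assume that the graph is connected.

Suppose that a link $a$ is a bridge. Cut it into two half-arcs, and schedule both sides by induction. A circuit has value $1$ on each half-arc that it uses, so each side uses its half of $a$ for a total time $z_a$. Rearrange time on one side so that these two time sets coincide. At each such time, the two circuits through the halves of $a$ combine into one circuit of $\ker E$. This gives a schedule for $z$.

Now suppose that there is no bridge, and consider the condition
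$$z_a\le z(\delta(U)\setminus\{a\})\qquad\text{for all }U\text{ and all }a\in\delta(U).\tag{6}$$
If it holds, then $x=\frac23z$ satisfies (5). For $|F|=1$ this follows from (6), and for $|F|\ge3$ from $1-x_a\ge\frac13$. So $z$ is $\frac32$ times a convex combination of $0/1$ flows. By Lemma 11 it has a schedule of length $\frac92$.

Suppose that (6) fails for $U$ and $a$. Summing the rows in $U$ shows that $z(\delta(U))$ is an integer, because $2z$ is integral. Since $0<z(\delta(U))<2z_a\le2$, we get $z_a=1$ and $\delta(U)=\{a\}$. The graph is connected and has no bridge, so $U$ contains all nodes and $a$ is the only half-arc.

Double column $a$, which makes it a loop, and halve $z_a$. There are now no half-arcs and no bridges, so (6) holds and there is a schedule of length $\frac92$. In the original scale, the circuits through the loop have entry $1$ or $2$ on $a$. Those with entry $1$ are still circuits. Those with entry $2$ are twice a circuit, and they are active for a total time of at most $\frac12$. Halve them, and run each once more within an additional interval of length $\frac12$. This completes the induction, and Lemma 2 gives $\gamma\le5$.

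The triangle of Theorem 8 with $k=2$ is defined by $\pi_u+\pi_v-2\theta_{uv}=0$. It is therefore also a space of bidirected flows, and its gap is at least $3$.

Finally, take the complete graph on $q$ nodes in the proof of Theorem 9. Here $\mathrm{Pack}=1$, while $\pi\equiv\frac12$ gives $\mathrm{Inv}\ge q/2\ge\sqrt n/2$. This space is the row space of $[\,I\mid M\,]$, where $M$ is the node-edge incidence matrix. So it equals $W^\perp$ for the space of bidirected flows $W=\ker[\,I\mid M\,]$. ■

## 4 Arbitrary Monotropic Programs with Linear Costs

### 4.1 The Gap Under $L_1$ Norm

We next show that generalized tensions are the worst subspaces, exactly for $\kappa<\sqrt2$ and up to a constant factor for $\kappa\ge2$. The first part of the proof follows the greedy argument for set packing [11]. The second uses the principle that small imbalance excludes long lines as minors, for which see Dadush *et al.* [5].

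**Theorem 13.** *Every subspace $W\subseteq\mathbb R^n$ satisfies $\gamma\le\min\{n,\kappa\sqrt n\}$. If $\kappa<\sqrt2$, then $\gamma\le\kappa$.*

**Proof:** Let $\|z\|_\infty\le1$, and take a conformal decomposition with at most $n$ terms. Each $\lambda_i$ is at most $1$, so running the terms one after another takes time at most $n$.

Alternatively, order the terms by nonincreasing support size $p_i$. Let $w_i$ be the sum of $\lambda_j$ over those $j\le i$ for which $g_j$ meets $g_i$, including $j=i$. Summing (2) over $\operatorname{supp}g_i$ gives $w_i\le\kappa p_i$. Summing (2) over $J$ gives $\sum_j\lambda_jp_j\le\kappa n$, and hence $w_i\le\kappa n/p_i$. So $w_i\le\kappa\sqrt n$, and the sets $T_i$ can be chosen greedily in $[0,\kappa\sqrt n]$.

Now let $\kappa<\sqrt2$, and consider the matroid whose circuits are the elementary supports of $W$. Suppose that it has a $U_{2,4}$ minor. By setting some coordinates to zero and projecting out others, we obtain a plane in $\mathbb R^4$ whose Plücker coordinates $P_{ij}$ are all nonzero. These operations do not increase $\kappa$ [8, Lemma 3.16]. The elementary vector of this plane that vanishes at $i$ has entries $P_{ij}$. In the relation $P_{12}P_{34}-P_{13}P_{24}+P_{14}P_{23}=0$, the largest term is at least twice the smallest in absolute value. After relabeling,
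$$\kappa^2\ge|P_{13}/P_{12}|\cdot|P_{42}/P_{43}|\ge2,$$
which is a contradiction.

A matroid without a $U_{2,4}$ minor is binary. A binary matroid that is representable over $\mathbb R$ is regular, and its real representation is unique up to row operations and column scaling [15, Chapter 6]. Thus $W=DR$, where $R$ is the kernel of a totally unimodular matrix and $D$ is a positive diagonal matrix. Scale $D$ so that its largest entry on each component of the matroid is $1$. Any two elements of a component lie in a common elementary support, so all diagonal entries of $D$ lie in $[1/\kappa,1]$.

Consequently $y=D^{-1}z/\kappa$ lies in $R$, and $\|y\|_\infty\le1$. By total unimodularity, $y$ is a convex combination $\sum_t\mu_ty^t$ of $0,\pm1$ vectors of $R$ conforming to $y$. Each $y^t$ is a sum of circuits $r$ of $R$ with disjoint supports. Each $Dr$ equals $\rho g$ for a circuit $g$ of $W$ and some $0<\rho\le1$. Reserve an interval of length $\kappa\mu_t$ for $y^t$, and run each such $g$ during a fraction $\rho$ of it. This is a schedule of length $\kappa$ for $z$. ■

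### 4.2 The Gap Under $L_\infty$ Norm

No such threshold occurs for the Chebyshev norm. By duality, the value of that inverse problem is $\max\{-d\cdot z:z\in K,\ \|z\|_1\le1\}$. The $L_1$ norm is additive over conformal decompositions. For nonoptimal $\tilde x$ the value is therefore the maximum of $-d\cdot g/\|g\|_1$ over the circuits $g\in K$.

The mean cost formula in [10, Theorem 19] divides by $|\operatorname{supp}g|$ instead of $\|g\|_1$. Since $|\operatorname{supp}g|/\kappa\le\|g\|_1\le|\operatorname{supp}g|$, it underestimates the value by a factor of at most $\kappa$ in every subspace.

## 5 Conclusion and Future Work

Without total unimodularity, disjoint elementary supports need not give the value of the $L_1$ inverse problem. For generalized tensions with potentials among the variables, we found the exact worst-case loss for every bound on the circuit imbalance. For arbitrary subspaces we found it exactly below $\sqrt2$, and within a factor of $14$ from $2$ on. At imbalance $2$ the loss is bounded for bidirected flows and unbounded for their orthogonal complements.

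Three questions remain open. We do not know whether $\gamma\le3\kappa/2$ holds for all subspaces with $\sqrt2\le\kappa<2$, since our proof uses the graph and its potentials. We do not know whether the gap of generalized flows with arbitrary gains is bounded by a function of $\kappa$ alone. Finally, the worst gap of bidirected flows lies between $3$ and $5$, and its exact value is undetermined.
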